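# On the Limits of Learning DNF Formulas with a Subquadratic Blow-Up

Claude

*Autonomous unpublished manuscript*

**Abstract.** DNF formulas with up to $\sqrt{\log n}$ terms can be properly learned in polynomial time with equivalence and membership queries. Pillaipakkamnatt and Raghavan showed, under a complexity assumption, that this limit cannot be raised beyond some power of $\log n$. Their result requires the hypothesis to have no more terms than the target. We show that much larger hypotheses do not raise the exponent $1/2$ at all. Assuming the Exponential Time Hypothesis (ETH), for every $c>1/2$ and $d<2$, no polynomial time algorithm learns $k$-term DNF formulas, $k\le(\log n)^c$, as $k^d$-term DNF formulas. The learner may ask equivalence, subset and superset queries with arbitrary DNF formulas, as well as membership queries. Under randomized ETH, the same holds in the PAC model with membership queries. The underlying result is that, under ETH, functions of $k$ variables that have $k$-term formulas cannot be distinguished in time $2^{O(k^{2-\epsilon})}$ from those that need more than $k^{2-\epsilon}$ terms. In this last statement neither exponent can be raised to 2.

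**Keywords:** exact learning, PAC learning, proper learning, DNF minimization

## 1. Introduction

### 1.1. The limit of proper learnability

How many terms may a DNF formula over $n$ variables have, if it is to be learned in polynomial time as a DNF formula of comparable size? Bshouty, Goldman, Hancock, and Matar (1996) learn up to $\sqrt{\log n}$ terms with equivalence and membership queries, without increasing the number of terms. Pillaipakkamnatt and Raghavan (1996) asked where this must stop. They proved that it stops at $(\log n)^c$ terms for some constant $c$, provided NP is not contained in $\mathrm{DTIME}(2^{n^\epsilon})$ for some $\epsilon>0$.

Their reduction leaves room for improvement in two directions. Its hard functions have only $O(k)$ prime implicants, where $k$ is the number of terms. They can be minimized in time $2^{O(k)}$, so they say nothing about $c\le1$. They also become easy once the learner is allowed $15k/13$ terms. One might therefore hope to learn many more terms by accepting a somewhat larger hypothesis.

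### 1.2. Earlier work

If the hypothesis is unrestricted, the limit does rise. Blum and Rudich (1995) learn $O(\log n)$ terms in polynomial time. Alman, Nadimpalli, Patel, and Servedio (2025) learn $k$ terms in time $poly(n)2^{\tilde O(\sqrt k)}$, using hypotheses that are not DNF formulas.

The closest negative results are those of Hellerstein and Raghavan (2005). They prove unconditionally that $(\log n)^{3+\epsilon}$ terms cannot be learned with polynomially many queries if equivalence queries may have no more terms than the target. For targets with sufficiently many terms, they also rule out some polynomial blow-up. On the other hand, they show that polynomially many queries suffice to learn $\log n$ terms properly. Any obstacle below $\log n$ must thus be computational. Feldman (2009) shows that DNF formulas with polynomially many terms cannot be PAC learned as DNF formulas with membership queries, unless RP = NP.

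Approximating the least number of terms of a $k$-variable function from its truth table is known to be hard (Feldman, 2009; Allender, et al., 2008). Khot and Saket (2008) rule out a factor of $k^{1-\epsilon}$, unless NP has quasi-polynomial time algorithms. The optimum in these reductions is necessarily superpolynomial in $k$, whereas we need it to be at most $k$. For general set cover instances of size $N$, Lin, Ren, Sun, and Wang (2023) rule out a polynomial time factor of $o(\log N/\log\log N)$ with an optimum of $O((\log N/\log\log N)^3)$, assuming W[1] $\ne$ FPT.

### 1.3. Our results

We prove the following.

1. Assume ETH and fix $1\le d<2$. Then $k$-term DNF formulas with $k\le(\log n)^c$ can be exactly learned in polynomial time as $k^d$-term DNF formulas if and only if $c\le 1/2$. The "if" part is the result of Bshouty et al.
2. Assuming ETH, for every $0<\epsilon<1$, $k$-term DNF formulas over just $k$ variables cannot be exactly learned as $k^{2-\epsilon}$-term DNF formulas in time $2^{O(k^{2-\epsilon})}$. Both exponents are optimal.
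3. Assuming randomized ETH, the corresponding statements hold in the PAC model with membership queries.

To reach the exponent $1/2$, we must encode a satisfiability instance with almost $k^2$ variables in a formula with $k$ terms. To allow the blow-up, the encoding must withstand a hypothesis that lists almost $k$ alternatives for every term.

Several ideas in the proof come from elsewhere. The simulation of the learner follows Aizenstein, Hellerstein, and Pitt (1992) and Pillaipakkamnatt and Raghavan (1996). Umans (1999) created gaps for DNF minimization by using dispersers to recover solutions from oversized ones. We place a hash tree (Merkle, 1989) over a probabilistically checkable proof, as Kilian (1992) did, but with lossless expanders as the hash functions. Recovering strings one prefix at a time is familiar from streaming algorithms (Cormode & Muthukrishnan, 2005). Claim 1 is a simple relative of the private circuits of Ishai, Sahai, and Wagner (2003), and we combine it with the exclusive-or substitution of proof complexity (see Ben-Sasson, 2009).

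Section 2 gives definitions and the published results that we use. Section 3 gives a general technique for turning a covering problem into a Boolean function. Section 4 contains the main reduction. Sections 5 and 6 apply it to the exact and PAC models.

## 2. Definitions and Terminology

### 2.1. Preliminaries

Logarithms are to base 2, and $[B]=\{1,\dots,B\}$. A term *covers* the assignments that satisfy it. We write $\mathrm{dnf}(f)$ for the least number of terms in a DNF formula for $f$. Circuits have fan-in two. A *nondeterministic* circuit has extra guess inputs, and has value 1 if some guess makes it output 1.

By the sparsification lemma (Impagliazzo, Paturi & Zane, 2001), ETH implies that satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$. Randomized ETH implies the same for bounded-error randomized algorithms. We use the hypotheses only in these forms.

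### 2.2. Models of learning

A learner is given $n$ and $k$. The target is a function $f$ of $n$ variables with $\mathrm{dnf}(f)\le k$.

In the *exact model* the learner is deterministic and may ask membership queries. For any DNF formula $h$, it may also ask whether $h\equiv f$, whether $h\Rightarrow f$, or whether $f\Rightarrow h$. A negative answer comes with a counterexample. Writing a query takes time equal to its length. The learner *learns with $s$ terms* if it outputs a DNF formula that is equivalent to $f$ and has at most $s$ terms. Only the output is restricted in size, so our lower bounds also apply when the queries are restricted.

In the *extended PAC model* the learner is also given an error parameter $\eta$. It has membership queries and random examples from an unknown distribution. It *learns with $s$ terms* if, with probability at least $3/4$, it outputs a DNF formula with at most $s$ terms and error at most $\eta$.

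### 2.3. Results that we use

**Fact 1** (Dinur, 2007, with the degree reduction of Papadimitriou & Yannakakis, 1991). There are constants $0<\gamma<1$ and $\Delta$, and a polynomial time map from 3-CNF formulas $\psi$ with $m$ clauses to 3-CNF formulas $\varphi$ with at most $m(\log m)^{O(1)}$ clauses, with the following properties. Each variable occurs in at most $\Delta$ clauses of $\varphi$. If $\psi$ is satisfiable, so is $\varphi$. Otherwise every assignment falsifies at least a fraction $\gamma$ of the clauses of $\varphi$.

**Fact 2** (Guruswami, Umans & Vadhan, 2009, Theorem 3.3). Let $q$ be a prime power, let $N,h,l$ be positive integers, and let $\pi$ be an irreducible polynomial of degree $N$ over $\mathbb F_q$. Identify $\mathbb F_q^N$ with the polynomials of degree less than $N$. For $\theta\in\mathbb F_q$ put
$$\Gamma_\theta(p)=\big((p^{h^i}\bmod\pi)(\theta)\big)_{0\le i<l}\in\mathbb F_q^l .$$
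Then every $L\subseteq\mathbb F_q^N$ with $|L|\le h^l$ satisfies
$$\sum_\theta|\Gamma_\theta(L)|\ge\big(q-(N-1)(h-1)l\big)|L|.$$

We use only characteristic 2, where the fields and the polynomial $\pi$ can be found in deterministic polynomial time (Shoup, 1990).

**Fact 3** (Gurevich & Shelah, 1989; Pippenger & Fischer, 1979). A nondeterministic random access machine with logarithmic cost, running for time $S$ on inputs of a given length at most $S$, can be simulated by a nondeterministic circuit of size $S(\log S)^{O(1)}$. The circuit can be constructed in time $poly(S)$.

## 3. A General Technique

We shall reduce satisfiability to a covering problem with exponentially many points and sets, described by small circuits. This section converts any such problem into DNF minimization, at a cost nearly linear in the size of the description.

The obvious approach is to add terms that cover all incorrect computations of the circuits. The difficulty is that a hypothesis could then use the values of the gates as literals. We prevent this by hiding those values.

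**Definition 1.** A *covering system of size $S$* consists of

1. a set $\mathcal T$ of monotone terms over variables $x$, and a circuit for their disjunction $F(x)$;
2. a CNF formula $\Lambda(y)$, whose clauses may have any length;
3. a nondeterministic circuit $V(x,y)$.

The total number of variables, gates and clauses is at most $S$. There is no bound on $|\mathcal T|$. We require that $F=1$ on
$$Z=\{x:\ \Lambda(y)=V(x,y)=1\text{ for some }y\}.$$
The *covering number* $\mathrm{cov}$ is the least number of terms of $\mathcal T$ that together cover $Z$.

**THEOREM 1.** *Given $F,\Lambda,V$ for a covering system of size $S$, and an integer $T\ge1$, one can construct in time $poly(S,T)$ a circuit for a function $f$ of $O(ST^4)$ variables such that*
$$\min(\mathrm{cov},2^T)\le\mathrm{dnf}(f)\le\mathrm{cov}+O(ST^4).$$

**Proof:** We begin with the hiding step.

**CLAIM 1.** *From a nondeterministic circuit $U(p)$ of size $S'$ one can efficiently construct a system $\Phi(p,z)$ of $O(S'T^3)$ constraints, each on at most three variables, such that:*

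*(a) $U(p)=1$ if and only if $\Phi(p,z)$ holds for some $z$.*

*(b) For every set $I$ of at most $T$ variables of $z$ there is a set $J$ of at most $2T$ variables of $p$ with the following property. If $\Phi(p,z)$ holds, $U(p')=1$, and $p'$ agrees with $p$ on $J$, then $\Phi(p',z')$ holds for some $z'$ that agrees with $z$ on $I$.*

**Proof:** Introduce a variable $w$ for every guess input and every gate. The gates, and the condition that the output is 1, give $O(S')$ equations over $\mathbb F_2$. Each has $O(1)$ monomials of degree at most two. Replace each $w$ by the sum of $2T+1$ new variables, its *shares*, and expand. Each equation becomes
$$M_1+\dots+M_N=0,$$
where $N=O(T^2)$ and each $M_i$ is a product of at most two variables.

For each equation introduce an $N\times(T+1)$ matrix of new variables. Require that row $i$ sum to $M_i$ and that every column sum to 0. Such a matrix exists exactly when the equation holds. Express these requirements by constraints on at most three variables, using new variables for the partial sums along each row and each column. These constraints form $\Phi$, and $z$ consists of the shares, matrix entries and partial sums. Part (a) and the size bound follow.

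For (b), *mark* a row if $I$ contains one of its entries or one of its partial sums. Mark a column if $I$ contains one of that column's partial sums. Let $J$ consist of the variables of $p$ in the monomials of marked rows. Call a share *frozen* if it lies in $I$ or in the monomial of a marked row. Then $|J|\le2T$, and at most $2T$ shares are frozen.

Take an accepting computation of $U$ on $p'$. For each $w$ whose value in this computation differs from the sum of its shares, flip a share that is not frozen. All equations now hold with $p'$ in place of $p$, and the monomials of marked rows keep their values. In each equation an even number of monomials have changed. In its matrix, choose an unmarked column and flip the entries of that column in the rows of the changed monomials. This restores the row sums and preserves the column sums. Recompute the partial sums. No marked row, marked column or frozen share has changed, so no variable of $I$ has changed. □

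Replace each variable $x_i$ by $2T+1$ *copies*. For an assignment $\tilde x$ to the copies, let $x(\tilde x)$ give to $x_i$ the conjunction of its copies. Apply Claim 1 to the circuit
$$U(\tilde x,y)=\neg F(x(\tilde x))\ \vee\ V(x(\tilde x),y),$$
which has size $O(ST)$. In $\Phi$, replace each variable of $z$ by the exclusive-or of a *pair* of new variables. Every constraint now has at most six variables, so the system can be written as a CNF formula $\Psi$ with $O(ST^4)$ clauses. Define
$$f=\neg\Lambda\ \vee\ \neg\Psi\ \vee\ F(x(\tilde x)).$$

*Upper bound.* The function $\neg\Lambda\vee\neg\Psi$ has a DNF formula with $O(ST^4)$ terms. At every other positive assignment, $\Lambda=\Psi=F=1$. Then $V=1$ by (a), so $x(\tilde x)\in Z$. Take a cover of $Z$ and replace each variable in its terms by all of its copies. The resulting terms imply $f$ and cover these remaining assignments.

*Lower bound.* Let $h\equiv f$ have fewer than $2^T$ terms. For a term $\tau$ of $h$, let $P(\tau)$ be the set of variables $x_i$ of which some copy occurs positively in $\tau$. If $P(\tau)$ contains all the variables of some term of $\mathcal T$, *select* one such term for $\tau$. It suffices to show that the selected terms cover $Z$.

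Let $x\in Z$, with witness $y$. Let $\tilde x$ give every copy the value of its original, and choose $z$ such that $\Phi(\tilde x,y,z)$ holds. Assign the pairs independently and uniformly, subject to their exclusive-ors being $z$. Every outcome is a positive assignment, since $F(x)=1$. A term that mentions at least $T$ pairs is satisfied with probability at most $2^{-T}$. Hence some outcome satisfies no such term of $h$, and it must satisfy a term $\tau$ that mentions fewer than $T$ pairs. Let $I$ be the corresponding variables of $z$, and take $J$ from (b).

All variables in $P(\tau)$ are 1 in $x$. So if a term was selected for $\tau$, it covers $x$. Suppose none was. For each $x_i\notin P(\tau)$ that has value 1, set to 0 one of its copies outside $J$, and call the result $\tilde x'$. The changed copies do not occur in $\tau$: they do not occur positively, and they had value 1 in an assignment satisfying $\tau$.

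Now $x(\tilde x')$ is 1 exactly on $P(\tau)$. Thus $F(x(\tilde x'))=0$, and so $U(\tilde x',y)=1$. By (b), we can satisfy $\Psi$ at $(\tilde x',y)$ without changing the pairs that $\tau$ mentions. The resulting assignment satisfies $\tau$, $\Lambda$ and $\Psi$, but not $F$. It therefore satisfies $h$ but not $f$, a contradiction. ■

## 4. A Nearly Quadratic Gap for $k$-term DNF Formulas

**THEOREM 2.** *Fix $0<\epsilon<1$. Given a 3-CNF formula $\psi$ with $m$ clauses, $m$ sufficiently large, one can compute in time $2^{O(\log^2m)}$ an integer $k\ge\sqrt m$ with $k^{2-\epsilon}=o(m)$, and a list of circuits of size $poly(m)$ over $k$ variables, such that:*

1. *If $\psi$ is satisfiable, then $\mathrm{dnf}(f)\le k$ for some $f$ in the list.*
2. *If $\psi$ is unsatisfiable, then $\mathrm{dnf}(f)>k^{2-\epsilon}$ for every $f$ in the list.*

The proof occupies this section. In outline, let $R$ be about $\sqrt m$. We encode an assignment by about $R^2$ symbols from an alphabet slightly larger than $R$. Each term proposes about $R$ of these symbols, so about $R$ terms suffice for the whole encoding. A collection of somewhat fewer than $R^2$ terms proposes, at most positions, only a small part of the alphabet. If $\psi$ is unsatisfiable, a few of these positions already show that the proposals contain no satisfying assignment. Such a refutation can be checked in time about $R$, and the refutations will be the points to be covered.

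### 4.1. Parameters

Put $\mu=\lceil10/\epsilon\rceil$ and $D=2\mu^2$. The notation $\tilde O$ hides factors $(\log m)^{O(1)}$, and all hidden constants may depend on $\mu$.

Obtain $\varphi$ from Fact 1. By repeating literals, assume that each clause has exactly three. Let $M$ be the number of clauses. Let $B$ be the least power of 2 with $B^D\ge3\max(M,m)$, and put
$$R=B^{\mu^2},\qquad \ell=\log R,\qquad t=\lceil4\ell/\gamma\rceil .$$
Then $m\le R^2=\tilde O(m)$, and $B$ grows as a fixed power of $m$. By taking copies of $\varphi$ on disjoint variables, assume that $R^2/6\le M\le R^2/3$. Name the variables by strings in $[B]^D$, allowing unused names.

We need two families of hash functions. For the first, let $q$ be the least power of 2 with $q\ge36tB\ell^2$. A *word* is an element of $\mathbb F_q^\ell$. A *block* is a sequence of $B$ words, which we also view as a string of $b=B\ell\log q$ bits. Both $q$ and $b$ are $\tilde O(B)$. Fact 2, with $(N,h,l)=(B\ell,2,\ell)$, gives maps $H_\theta$ from blocks to words such that
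$$\sum_{\theta\in\mathbb F_q}|H_\theta(L)|\ge\Big(1-\frac1{36t}\Big)q|L|\qquad\text{whenever }|L|\le R.\tag{1}$$

For the second, let $r$ be the least power of 2 with $r\ge2\mu bB^\mu$, and let $\Sigma=\mathbb F_r^\mu$ be the set of *symbols*. Thus
$$r=\tilde O(B^{\mu+1}),\qquad RB^\mu\le|\Sigma|=\tilde O(RB^\mu).$$
Fact 2 over $\mathbb F_r$, with $(N,h,l)=(b,B^\mu,\mu)$, gives maps $G_\zeta:\{0,1\}^b\to\Sigma$ such that
$$\sum_{\zeta\in\mathbb F_r}|G_\zeta(L)|\ge r|L|/2\qquad\text{whenever }|L|\le R.\tag{2}$$
By repeated squaring, each $H_\theta$ and $G_\zeta$ can be evaluated in time $\tilde O(B^2)$.

### 4.2. Encoding and decoding

A *node of level $i$*, for $1\le i\le D$, is a pair $(u,s)$ with $u\in[B]^{D-i}$ and $s\in\mathbb F_q^{i-1}$. Nodes of level $D$ are *roots*. Level $i$ has $B^{D-i}q^{i-1}$ nodes, so there are $\tilde O(R^2/B)$ nodes in all.

An assignment $a:[B]^D\to\{0,1\}$ determines a block $X_a(\nu)$ at each node $\nu$. At level 1, word $j$ of $X_a(u,\emptyset)$ is all zeros or all ones according to the value of $a(uj)$. At higher levels,
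$$\text{word }j\text{ of }X_a(u,s\theta)\ \text{ is }\ H_\theta\big(X_a(uj,s)\big).$$

The *cells* of a node $\nu$ are the triples $(\nu,i,\zeta)$ with $i\in[b]$ and $\zeta\in\mathbb F_r$. There are $\tilde O(R^2B^{\mu+1})$ cells in all. Let $X^{(i)}$ denote the first $i$ bits of a block $X$, padded with zeros. The *encoding* of $a$ places in each cell the symbol
$$E_a(\nu,i,\zeta)=G_\zeta\big(X_a(\nu)^{(i)}\big).$$

Given a set $A(v)\subseteq\Sigma$ for each cell $v$ of $\nu$, define the *list*
$$L(\nu)=\{X:\ G_\zeta(X^{(i)})\in A(\nu,i,\zeta)\text{ for all }i,\zeta\}.$$

**CLAIM 2.** *If $|A(v)|\le R/4$ for every cell $v$ of $\nu$, then $|L(\nu)|<R$. Given the characteristic vectors of the sets $A(v)$, the list can be computed in time $\tilde O(RB^{\mu+4})$.*

**Proof:** Let $L_i$ consist of the strings $X=X^{(i)}$ that satisfy the conditions for prefixes of length at most $i$. If $L_i$ had a subset of size $R$, then (2) would give $rR/2\le rR/4$. Hence $|L_i|<R$. To obtain $L_i$ from $L_{i-1}$, try both values of bit $i$ in each string and test all $\zeta$. Computing $L_b=L(\nu)$ in this way takes at most $2bRr$ hash evaluations. □

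Suppose that the lists are linearly ordered. A root $\nu=(\emptyset,\theta_1\cdots\theta_{D-1})$ and a block $X\in L(\nu)$ then determine a *decoded assignment* $a_{\nu,X}$. To find its value on the variable $u_1\cdots u_D$, start with $X_D=X$. For $i=D-1,\dots,1$, let $X_i$ be the first member of
$$L(u_1\cdots u_{D-i},\ \theta_1\cdots\theta_{i-1})$$
whose image under $H_{\theta_i}$ is word $u_{D-i}$ of $X_{i+1}$. If there is none, let $X_i$ be the zero block. The value is 1 if and only if word $u_D$ of $X_1$ is nonzero.

We say that $\theta$ *shadows* a member $X$ of an ordered list if an earlier member has the same image under $H_\theta$.

### 4.3. Refutations

Let $C_1,\dots,C_t$ be clauses of three literals. Let $Y_1,\dots,Y_{D-1}$ be sequences, each of $3t^2$ elements of $\mathbb F_q$. A node $(u,\theta_1\cdots\theta_{i-1})$ is *open* if $u$ is a prefix of a variable in one of the clauses and each $\theta_j$ is an entry of $Y_j$. At most
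$$K=3tD(3t^2)^{D-1}=\tilde O(1)$$
nodes are open. Their cells are also called open, and there are at most $Q=Kbr=\tilde O(B^{\mu+2})$ of them.

**Definition 2.** A *refutation* for $C_1,\dots,C_t$ consists of the sequences $Y_i$, a set $A(v)$ of at most $R/4$ symbols for each open cell $v$, and an order on $L(\nu)$ for each open node $\nu$, such that:

(R1) At an open node of level $i<D$, each member of the list is shadowed by fewer than $t$ entries of $Y_i$, counted with multiplicity.

(R2) For each open root $\nu$ and each $X\in L(\nu)$, the assignment $a_{\nu,X}$ falsifies one of $C_1,\dots,C_t$.

Condition (R2) is well defined, because decoding the variables of these clauses from an open root uses only open nodes.

A refutation can be checked in time $\tilde O(RB^{2\mu+2})$. Indeed, the sets occupy at most $Q|\Sigma|=\tilde O(RB^{2\mu+2})$ bits, and Claim 2 gives the lists. For each open node of level $i<D$ and each entry $\theta$ of $Y_i$, sort the list by its images under $H_\theta$, breaking ties by the given order. This takes time $\tilde O(RB^2)$ in all and reveals all shadowing. Checking (R2) then takes $\tilde O(R)$ binary searches in the sorted lists.

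**CLAIM 3.** *If $a$ satisfies $C_1,\dots,C_t$, then every refutation for these clauses has an open cell $v$ with $E_a(v)\notin A(v)$.*

**Proof:** Otherwise $X_a(\nu)\in L(\nu)$ for every open node $\nu$. We choose $\theta_1,\dots,\theta_{D-1}$ in turn. Given $\theta_1,\dots,\theta_{i-1}$, at most $3t$ open nodes $\nu$ have the form $(u,\theta_1\cdots\theta_{i-1})$. By (R1), fewer than $3t^2$ entries of $Y_i$ shadow the block $X_a(\nu)$ at one of these nodes. Let $\theta_i$ be an entry that shadows none of them.

Now decode a variable of the clauses from the root $\nu=(\emptyset,\theta_1\cdots\theta_{D-1})$ and the block $X_a(\nu)$. By downward induction, each $X_i$ is the block that $a$ determines at the node visited. So the decoded assignment agrees with $a$ on the variables of the clauses, contrary to (R2). □

**CLAIM 4.** *Suppose that $\psi$ is unsatisfiable. Let a set $A(v)\subseteq\Sigma$ be given for every cell, with $\sum_v|A(v)|\le R^3/B^2$. Then some clauses $C_1,\dots,C_t$ of $\varphi$ have a refutation that uses the given sets at its open cells.*

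**Proof:** Call a node *heavy* if one of its cells has $|A(v)|>R/4$. At most $4R^2/B^2$ nodes are heavy. For this proof, give each heavy node the empty list. By Claim 2, all lists now have fewer than $R$ members.

We first order the lists. Let $L$ be a nonempty subset of a list. For each $\theta$, at most $2(|L|-|H_\theta(L)|)$ members of $L$ share their image with another member. By (1), these counts sum to at most $q|L|/(18t)$. So some member shares its image for at most $q/(18t)$ values of $\theta$. Place it last and order the rest in the same way. Every member of every list is then shadowed by at most a fraction $1/(18t)$ of $\mathbb F_q$.

All decoded assignments are now fixed. There are at most $R^3$ pairs $(\nu,X)$ with $X\in L(\nu)$. Choose the $t$ clauses from $\varphi$, and the entries of the $Y_i$ from $\mathbb F_q$, independently and uniformly. We bound the probability of three bad events.

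*(i) A heavy node is open.* An open node is specified by a literal position in $C_1,\dots,C_t$, a level $i$, and positions in $Y_1,\dots,Y_{i-1}$. There are at most $K$ specifications. A string in $[B]^{D-i}$ is a prefix of $B^i$ variables. So a fixed specification yields a given node with probability at most
$$\frac{\Delta B^i}{M}\,q^{-(i-1)}\le\frac{6\Delta B}{R^2}.$$
The event therefore has probability at most $24\Delta K/B=o(1)$.

*(ii) Condition (R1) fails.* A fixed member of a list of level $i<D$ is shadowed by at least $t$ entries of $Y_i$ with probability at most
$$\binom{3t^2}{t}(18t)^{-t}\le(e/6)^t\le2^{-t}\le R^{-4}.$$
The event has probability at most $1/R$.

*(iii) Condition (R2) fails.* A fixed decoded assignment satisfies all $t$ clauses with probability at most $(1-\gamma)^t\le R^{-4}$. This event also has probability at most $1/R$.

For large $m$, some choice avoids all three events. It gives the required refutation. □

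### 4.4. The covering system

Identify $\Sigma$ with the field of order $r^\mu$, whose elements are written as strings of $\log|\Sigma|$ bits. Let $W=RB^2$. Since $W|\Sigma|\ge R^2B^{\mu+2}$, a mixed-radix numbering identifies the cells with distinct pairs $(j,\sigma)\in[W]\times\Sigma$. Put $\lambda=4\ell$. We construct one covering system for each polynomial $g$ over $\Sigma$ of degree less than $\lambda$. There are $2^{O(\log^2m)}$ such polynomials.

*The terms.* For each $\beta\in[Q]$ we use the variables
$$x[\beta,\alpha]\quad(\alpha\in\Sigma),\qquad x[\beta,j,e,i]\quad(j\in[W],\ e\in[\log|\Sigma|],\ i\in\{0,1\}).$$
Let $\sigma(e)$ denote bit $e$ of $\sigma$. For every $\beta$ and all $\alpha,\sigma_1,\dots,\sigma_W\in\Sigma$, the set $\mathcal T$ contains the term
$$x[\beta,\alpha]\wedge\bigwedge_{j,e}x[\beta,j,e,\sigma_j(e)].$$
This term *belongs to $\beta$*. For each $j$ such that $(j,\sigma_j)$ is a cell, it *proposes* the symbol $\alpha-g(\sigma_j)$ for that cell. A term thus makes at most $W$ proposals. The disjunction of $\mathcal T$ is
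$$F=\bigvee_\beta\Big(\bigvee_\alpha x[\beta,\alpha]\ \wedge\ \bigwedge_{j,e}\big(x[\beta,j,e,0]\vee x[\beta,j,e,1]\big)\Big),$$
which has a circuit of size $\tilde O(RB^{2\mu+2})$.

*The points.* Given a refutation, list its open cells as $v_1,\dots,v_Q$ in a fixed order, repeating the last one if necessary. The *point* of the refutation is the following assignment to $x$. For each $\beta$, with $v_\beta=(j,\sigma)$:

- $x[\beta,\alpha]=1$ if and only if $\alpha-g(\sigma)\notin A(v_\beta)$;
- $x[\beta,j,e,i]=1$ if and only if $i=\sigma(e)$;
- $x[\beta,j',e,i]=1$ for all $j'\ne j$.

It is immediate that

$(*)$ a term belonging to $\beta$ covers this point if and only if it proposes for $v_\beta$ a symbol outside $A(v_\beta)$.

Since $A(v_\beta)\neq\Sigma$, we have $F=1$ at every such point.

*The formula $\Lambda$.* The variables $y$ include the descriptions of $t$ clauses, with $O(\ell)$ bits for each. The formula $\Lambda$ forces each of them to be a clause of $\varphi$. Although $\varphi$ has about $R^2$ clauses, this takes only $\tilde O(R)$ long clauses, as follows.

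Fill an $R\times R$ table with all the clauses of $\varphi$, allowing repetitions. For each of the $t$ descriptions, add to $y$ row variables $\rho_1,\dots,\rho_R$, column variables $\kappa_1,\dots,\kappa_R$, and $\ell$ index bits. Use these clauses:

- $\bigvee_i\rho_i$ and $\bigvee_j\kappa_j$;
- for each $j$, the $\ell$ clauses saying that if $\kappa_j$ holds, then the index bits spell $j-1$;
- for each row $i$, bit position $e$ and value $w\in\{0,1\}$, the clause saying that if $\rho_i$ holds and bit $e$ of the description is $w$, then $\kappa_j$ holds for some $j$ such that bit $e$ of table entry $(i,j)$ is $w$.

In a satisfying assignment, exactly one $\kappa_j$ and at least one $\rho_i$ hold, and the description equals entry $(i,j)$. Conversely, every entry arises from a satisfying assignment.

*The circuit $V$.* The circuit $V(x,y)$ guesses a refutation for the $t$ clauses described in $y$, checks it, and checks that $x$ is its point. The descriptions of the fields, the irreducible polynomials and $g$ are built in. By Section 4.3 and Fact 3, $V$ has size $\tilde O(RB^{2\mu+2})$.

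We have obtained a covering system of size $\tilde O(RB^{2\mu+2})$. Its set $Z$ consists of the points of all refutations for clauses of $\varphi$.

**CLAIM 5.** *If $\psi$ is satisfiable, then $\mathrm{cov}\le Q|\Sigma|\lambda=\tilde O(RB^{2\mu+2})$ for some $g$.*

**Proof:** Let $a$ satisfy $\varphi$. For $j\in[W]$ and $\alpha\in\Sigma$, put
$$N_{j,\alpha}=\{\sigma:\ (j,\sigma)\text{ is a cell and }E_a(j,\sigma)+g(\sigma)=\alpha\}.$$
For a random $g$, the values at any $\lambda$ distinct points are independent and uniform. Hence
$$\Pr\big[|N_{j,\alpha}|\ge\lambda\big]\le\binom{|\Sigma|}{\lambda}|\Sigma|^{-\lambda}\le\frac1{\lambda!}\le2R^{-4}.$$
As $W|\Sigma|\le R^3$, some $g$ makes all these sets smaller than $\lambda$. Fix such a $g$.

For each $\beta$ and $\alpha$ take $\lambda$ terms. In the $i$th of them, let $\sigma_j$ be the $i$th member of $N_{j,\alpha}$ if there is one, and arbitrary otherwise. For every $\beta$ and every cell $v$, one of the chosen terms belonging to $\beta$ proposes $E_a(v)$ for $v$. By Claim 3 and $(*)$, the chosen terms cover $Z$. □

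**CLAIM 6.** *If $\psi$ is unsatisfiable, then $\mathrm{cov}>R^2/B^4$ for every $g$.*

**Proof:** Take at most $R^2/B^4$ terms of $\mathcal T$, and let $A(v)$ be the set of symbols that they propose for $v$. Then
$$\sum_v|A(v)|\le WR^2/B^4=R^3/B^2.$$
Claim 4 gives a refutation that uses these sets. Its point lies in $Z$, and by $(*)$ none of the terms covers it. □

**Proof of Theorem 2:** Apply Theorem 1 to each covering system, with $T=2\ell$, and put $k=RB^{2\mu+3}$. The resulting functions have $\tilde O(RB^{2\mu+2})\le k$ variables. Add irrelevant variables to make exactly $k$. Each circuit is constructed in time $poly(m)$.

If $\psi$ is satisfiable, Claim 5 shows that one of the functions has $\mathrm{dnf}(f)\le k$. Otherwise, since $2^T=R^2$, Claim 6 shows that all of them have $\mathrm{dnf}(f)>R^2/B^4$.

Finally, $\sqrt m\le R\le k\le R^{1+3/\mu}$, and
$$(2-\epsilon)(1+3/\mu)\le2-\epsilon+6/\mu\le2-4/\mu^2 .$$
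Thus $k^{2-\epsilon}\le R^2/B^4$. This is $o(m)$, because $R^2=\tilde O(m)$ and $B$ grows as a power of $m$. ■

**COROLLARY 1.** *Assume ETH and fix $0<\epsilon<1$. Given the truth table of a function $f$ of $k$ variables, no algorithm distinguishes $\mathrm{dnf}(f)\le k$ from $\mathrm{dnf}(f)>k^{2-\epsilon}$ in time $2^{O(k^{2-\epsilon})}$.*

**Proof:** Tabulate each function of Theorem 2 and run the algorithm on it with a clock. This decides $\psi$ in time $2^{o(m)}$. □

Neither exponent in Corollary 1 can be raised to 2. There are $3^k$ terms, so exhaustive search finds a $k$-term formula, if one exists, in time $2^{O(k^2)}$. Also, if $\mathrm{dnf}(f)\le k$, some implicant always covers at least a fraction $1/k$ of the positive assignments not yet covered. Since $2^k(1-1/k)^{k^2}<1$, the greedy algorithm finds a formula with at most $k^2$ terms in time $2^{O(k)}$.

## 5. Exact Learnability with a Subquadratic Blow-Up

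Fix $0<\epsilon<1$. Call a function $n(k)\ge k$ *admissible* if it is computable in time $poly(n(k))$ and $\log n(k)=O(k^{2-\epsilon})$.

**THEOREM 3.** *Assume ETH, and let $n(k)$ be admissible. No algorithm in the exact model learns $k$-term DNF formulas over $n(k)$ variables with $k^{2-\epsilon}$ terms in time $2^{O(k^{2-\epsilon})}$ for all large $k$.*

**Proof:** Suppose that there is such a learner. Given $\psi$, consider each function $f$ of Theorem 2. Add $n(k)-k$ new variables, and let $f'$ be the conjunction of $f$ with their negations. Then $\mathrm{dnf}(f')=\mathrm{dnf}(f)$. Compute the set $P$ of positive assignments of $f'$, which has size at most $2^k$.

Run the learner on $f'$ with a clock. Membership queries are answered from $P$. The other queries are answered by the test of Pillaipakkamnatt and Raghavan (1996, Theorem 4). To decide whether $f'\Rightarrow h$, evaluate $h$ on $P$. To decide whether $h\Rightarrow f'$, enumerate the assignments covered by each term of $h$, and stop on finding one outside $P$. At most $|P|+1$ assignments are examined per term. Both procedures give a counterexample when one exists.

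Accept $\psi$ if some run outputs a formula that has at most $k^{2-\epsilon}$ terms and is equivalent to its target. By Theorem 2, this happens exactly when $\psi$ is satisfiable. The total time is $2^{O(\log^2m+k^{2-\epsilon})}=2^{o(m)}$, contrary to ETH. ■

Taking $n(k)=k$ gives the second result of Section 1.3. Here the learner can obtain the truth table with $2^k$ membership queries, so the two algorithms after Corollary 1 show that both exponents are optimal.

**COROLLARY 2.** *Assume ETH, and fix $c>0$ and $1\le d<2$. In the exact model, $k$-term DNF formulas over $n$ variables, $k\le(\log n)^c$, can be learned with $k^d$ terms in polynomial time if and only if $c\le1/2$.*

**Proof:** For $c\le1/2$, use the algorithm of Bshouty et al. (1996). For $c>1/2$, choose a rational $c'$ with $1/2<c'\le\min(c,1)$. Choose $0<\epsilon<1$ with $2-\epsilon\ge\max(d,1/c')$. The function $n(k)=2^{\lceil k^{1/c'}\rceil}$ is admissible, and $k\le(\log n(k))^c$. A polynomial time learner would use at most $k^{2-\epsilon}$ terms and time $2^{O(k^{2-\epsilon})}$, contrary to Theorem 3. □

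## 6. PAC Learnability with a Subquadratic Blow-Up

**THEOREM 4.** *Assume randomized ETH, fix $0<\epsilon<1$, and let $n(k)$ be admissible. No algorithm in the extended PAC model learns $k$-term DNF formulas over $n(k)$ variables with $k^{2-\epsilon}$ terms in time $2^{O(k^{2-\epsilon})}poly(1/\eta)$ for all large $k$.*

**Proof:** Use the targets $f'$ of Theorem 3. Take the uniform distribution on the $2^k$ assignments in which all new variables are 0, and put $\eta=2^{-k-1}$. Examples and membership queries are simulated by evaluating $f'$. Run the learner with a clock, and set the new variables to 0 in its output. Accept $\psi$ if, in some run, the resulting formula has at most $k^{2-\epsilon}$ terms and agrees with $f$ on all $2^k$ assignments.

If $\psi$ is unsatisfiable, we never accept. If it is satisfiable, some target has at most $k$ terms. On that target the learner achieves error at most $\eta$, and hence error 0, with probability at least $3/4$. We then accept. The total time is again $2^{o(m)}$. ■

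**COROLLARY 3.** *Assume randomized ETH, and fix $c>0$ and $1\le d<2$. In the extended PAC model, $k$-term DNF formulas over $n$ variables, $k\le(\log n)^c$, can be learned with $k^d$ terms in time $poly(n,1/\eta)$ if and only if $c\le1/2$.*

**Proof:** For $c\le1/2$, simulate the equivalence queries of Bshouty et al. by random examples (Angluin, 1988). For $c>1/2$, apply Theorem 4 with the parameters in the proof of Corollary 2. □

## 7. Conclusions

Under ETH, the exponent in the limit studied by Pillaipakkamnatt and Raghavan is $1/2$, and it remains $1/2$ when the hypothesis may have $k^d$ terms for any fixed $d<2$. For functions of $k$ variables with $k$-term formulas, there is essentially no trade-off between the two elementary algorithms. The greedy algorithm finds $k^2$ terms in time $2^{O(k)}$, while any fixed improvement in that exponent costs nearly as much as exhaustive search.

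Two questions are not settled by our proof. It loses factors of $k^\epsilon$, so it says nothing about hypotheses with, for example, $k^2/\log k$ terms. Our PAC bounds also use an error parameter exponentially small in $k$. It would be interesting to know where the limit of proper learnability lies when the error is only required to be $1/poly(k)$.

## References

Aizenstein, H., Hellerstein, L. & Pitt, L. (1992). Read-Thrice DNF is Hard to Learn with Membership and Equivalence Queries. *Proceedings of FOCS*.

Allender, E., Hellerstein, L., McCabe, P., Pitassi, T. & Saks, M. (2008). Minimizing Disjunctive Normal Form Formulas and AC⁰ Circuits Given a Truth Table. *SIAM Journal on Computing*, 38.

Alman, J., Nadimpalli, S., Patel, S. & Servedio, R. (2025). Faster Exact Learning of k-term DNFs with Membership and Equivalence Queries. *Proceedings of FOCS*. arXiv:2507.20336.

Angluin, D. (1988). Queries and Concept Learning. *Machine Learning*, 2.

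Ben-Sasson, E. (2009). Size-Space Tradeoffs for Resolution. *SIAM Journal on Computing*, 38.

Blum, A. & Rudich, S. (1995). Fast Learning of k-term DNF Formulas with Queries. *Journal of Computer and System Sciences*, 51.

Bshouty, N., Goldman, S., Hancock, T. & Matar, S. (1996). Asking Questions to Minimize Errors. *Journal of Computer and System Sciences*, 52.

Cormode, G. & Muthukrishnan, S. (2005). An Improved Data Stream Summary: The Count-Min Sketch and its Applications. *Journal of Algorithms*, 55.

Dinur, I. (2007). The PCP Theorem by Gap Amplification. *Journal of the ACM*, 54.

Feldman, V. (2009). Hardness of Approximate Two-Level Logic Minimization and PAC Learning with Membership Queries. *Journal of Computer and System Sciences*, 75.

Gurevich, Y. & Shelah, S. (1989). Nearly Linear Time. *Logic at Botik '89*, LNCS 363.

Guruswami, V., Umans, C. & Vadhan, S. (2009). Unbalanced Expanders and Randomness Extractors from Parvaresh–Vardy Codes. *Journal of the ACM*, 56.

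Hellerstein, L. & Raghavan, V. (2005). Exact Learning of DNF Formulas Using DNF Hypotheses. *Journal of Computer and System Sciences*, 70.

Impagliazzo, R., Paturi, R. & Zane, F. (2001). Which Problems Have Strongly Exponential Complexity? *Journal of Computer and System Sciences*, 63.

Ishai, Y., Sahai, A. & Wagner, D. (2003). Private Circuits: Securing Hardware against Probing Attacks. *Proceedings of CRYPTO*.

Khot, S. & Saket, R. (2008). Hardness of Minimizing and Learning DNF Expressions. *Proceedings of FOCS*.

Kilian, J. (1992). A Note on Efficient Zero-Knowledge Proofs and Arguments. *Proceedings of STOC*.

Lin, B., Ren, X., Sun, Y. & Wang, X. (2023). Constant Approximating Parameterized k-SetCover is W[2]-hard. *Proceedings of SODA*. arXiv:2202.04377.

Merkle, R. (1989). A Certified Digital Signature. *Proceedings of CRYPTO*.

Papadimitriou, C. & Yannakakis, M. (1991). Optimization, Approximation, and Complexity Classes. *Journal of Computer and System Sciences*, 43.

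Pillaipakkamnatt, K. & Raghavan, V. (1996). On the Limits of Proper Learnability of Subclasses of DNF Formulas. *Machine Learning*, 25:237–263.

Pippenger, N. & Fischer, M. (1979). Relations Among Complexity Measures. *Journal of the ACM*, 26.

Shoup, V. (1990). New Algorithms for Finding Irreducible Polynomials over Finite Fields. *Mathematics of Computation*, 54.

Umans, C. (1999). Hardness of Approximating $\Sigma_2^p$ Minimization Problems. *Proceedings of FOCS*.
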